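# Skipping is momentum: optimal oracle complexity in decentralized non-smooth non-convex optimization with channel noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mukherjee and Chakraborty showed that nodes running noisy consensus with stochastic gradient descent can skip most gradient computations at random without slowing convergence on smooth problems. We ask whether skipping can make the method stronger. On a large fully connected network with Gaussian channel noise, it can. Their algorithm, with only its parameters changed, finds $(\delta,\varepsilon)$-Goldstein stationary points of arbitrary Lipschitz non-convex objectives with $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients in total. This count is optimal and independent of the dimension, although the algorithm has no momentum buffer, clipping or smoothing step. Skipping turns the consensus step into heavy-ball momentum, and the channel supplies the smoothing. The result needs about $\varepsilon^{-3}$ nodes, and we prove that this exponent is sharp. Over noiseless links the same algorithm fails for every choice of parameters. A variant that makes the momentum and smoothing explicit attains the optimal count on every connected network.**

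***Index Terms*— Decentralized Optimization, Non-Smooth Non-Convex Optimization, Gradient Skipping, Momentum, Channel Noise.**

## I. Introduction

We consider $m$ nodes that seek a stationary point of $f=(1/m)\sum_i f_i$. Node $i$ can sample gradients of $f_i$ only, and it receives its neighbors' estimates through additive noise. The standard method combines a damped consensus step with a stochastic gradient descent (SGD) step [1], [2], and primal-dual alternatives exist [3]. Mukherjee and Chakraborty [1] let each node compute a gradient only with probability $\theta$ in each round. For smooth functions, this brings the oracle complexity down to that of centralized SGD. In their analysis, skipping and channel noise are both sources of variance to be tolerated. We ask whether they can instead give the network an ability that centralized SGD lacks.

Lipschitz non-convex functions are a natural test, because plain SGD has no finite-time guarantee on them. The usual target is a $(\delta,\varepsilon)$-Goldstein stationary point [4], [5]. Its centralized oracle complexity is $\Theta(\delta^{-1}\varepsilon^{-3})$ [6] (see [7] for lower bounds with exact gradients). The optimal method of [6] uses clipped momentum and randomized query points. Purpose-built decentralized methods reach the same exponents [8], [9], and [10] addresses their dependence on the dimension. To our knowledge, all of them require noiseless links. For plain consensus with subgradient steps, the results we know are asymptotic [11], [12] or assume weak convexity [13]. Table I compares these results with ours.

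| Reference | Problem type | Links | Method | Gradient computations |
|---|---|---|---|---|
| [1] | Smooth | Noisy | Consensus + SGD + skipping | $O(\varepsilon^{-4})$ |
| [11], [12] | Non-smooth | Exact | Consensus + SGD | Asymptotic only |
| [6] | Lipschitz | Centralized | Purpose-built | $\Theta(\delta^{-1}\varepsilon^{-3})$ |
| [8], [9] | Lipschitz | Exact | Purpose-built | $O(\delta^{-1}\varepsilon^{-3})$ |
| Theorem 1 | Lipschitz | Noisy, large complete graph | That of [1] | $O(\delta^{-1}\varepsilon^{-3})$ |
| Theorem 2 | Lipschitz | Noisy, any connected graph | Variant of [1] | $O(\delta^{-1}\varepsilon^{-3})$ |

TABLE I: Results for non-convex problems. Here $\varepsilon$ bounds a gradient norm, so the accuracy $\epsilon$ of [1] corresponds to $\varepsilon^2$.

We make three contributions. **(i).** We show that, on a complete graph, the algorithm of [1] contains a hidden heavy-ball iteration. As a result, it attains the optimal oracle complexity for Lipschitz functions once $m$ exceeds $\varepsilon^{-3}$ by a logarithmic factor. **(ii).** We show that this conclusion needs the channel noise, needs the skipping, and fails if the exponent $3$ is lowered. **(iii).** We obtain the optimal complexity, with linear speed-up, on every connected noisy network by giving each node one more vector and a smoothing step. As in [1], the oracle complexity is our focus. Our round counts are polynomial, depend on the dimension, and are not claimed to be optimal.

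Several earlier ideas are close to ours. Zhang and Cutkosky [14] showed that explicit momentum with exponentially distributed step lengths is optimal for a relaxed Goldstein criterion. The waiting times between computations play a similar role here. The equivalence of iterate averaging and momentum is known [15]. Mitliagkas et al. [16] observed that stale gradients act like momentum in expectation, whereas no gradient is stale in our setting. Zhu et al. [17] interpreted disagreement between nodes as smoothing. Our lower bound adapts the transport caused by state-dependent diffusion, known in physics from [18].

**Notation.** A bar denotes an average over nodes, $x^{(l)}$ is the $l$-th coordinate of $x$, and $\iota=(1,0,\dots,0)$. We write $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change between lines.

## II. Problem Formulation

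### A. The Decentralized Stochastic Optimization Problem

**Assumption 1.** Each $f_i:R^d\to R$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** A query at $x$ returns $g_i(x)$, a measurable function of $x$ and a fresh random seed. It satisfies $E\|g_i(x)\|^2\le G^2$ for every $x$, and $E[g_i(x)]=\nabla f_i(x)$ for almost every $x$.

The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$. We write $\|\nabla f(x)\|_\delta$ for the smallest norm in this set.

### B. Network Model

The weight matrix $W$ is symmetric, non-negative and doubly stochastic. With $J=(1/m)\mathbf 1\mathbf 1^T$, we assume that the spectral norm $\omega=\|W-J\|$ is less than $1$. The *complete network* is the case $W=J$ with $m\ge2$.

### C. Communication Noise Model

Node $i$ receives $\widetilde x_{ji}(t)=x_j(t)+n_{ji}(t)$, where $n_{ji}(t)\sim\mathcal N(0,(\sigma_c^2/d)I)$ and $\sigma_c>0$. All link noises, oracle seeds and skipping decisions are independent. Put $n_i(t)=\sum_{j\ne i}W_{ij}n_{ji}(t)$. On the complete network, these vectors are independent with law $\mathcal N(0,(\sigma^2/d)I)$, where
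$$\sigma^2=\sigma_c^2(m-1)/m^2 .$$

## III. Method and Convergence Results

### A. Algorithm Description

**Algorithm 1** (from [1]). Set $x_i(0)=0$. In each round $t=0,\dots,K-1$, node $i$ does the following.

1. Draw $\chi_i(t)\sim Bernoulli(\theta)$.
2. Set $h_i(t)=g_i(x_i(t))/\theta$ if $\chi_i(t)=1$, and $h_i(t)=0$ otherwise.
3. Update $x_i(t+1)=x_i(t)-\eta h_i(t)+c\sum_{j\ne i}W_{ij}\big(\widetilde x_{ji}(t)-x_i(t)\big)$.

The expected number of oracle calls in the whole network is $N=m\theta K$.

To see the momentum, fix $\alpha\in(0,1)$ and define $y(0)=0$ and $y(t+1)=(1-\alpha)y(t)+\alpha\overline x(t)$. With $z=\overline x-y$, we have
$$y(t+1)=y(t)+\alpha z(t),\qquad z(t+1)=(1-\alpha)z(t)-\eta\overline h(t)+c\,\overline n(t).\tag{1}$$
This would be a heavy-ball method if the gradients were evaluated at $y(t)$. On the complete network, take $\alpha=c$. The offsets $e_i=x_i-y$ then satisfy
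$$e_i(t+1)=(1-c)e_i(t)-\eta h_i(t)+c\,n_i(t).\tag{2}$$
Only the node's own gradients appear in (2). If $\theta\ll c$, a node has usually forgotten its last gradient by the time it computes again. It therefore queries at $y(t)$ plus Gaussian noise. If also $m\theta\gg c$, then $z=\overline e$ combines many recent gradients. The momentum is stored in the displacements of the few nodes that computed recently.

### B. Convergence results for the Lipschitz non-convex case

**Definition 1.** The estimates $x_i(t)$ are $(\delta,\varepsilon)$-accurate if
$$\frac1{mK}\sum_{t<K}\sum_{i}E\|\nabla f(x_i(t))\|_\delta\le\varepsilon,\tag{3a}$$
$$\frac1{m^2K}\sum_{t<K}\sum_{i,j}Pr\{\|x_i(t)-x_j(t)\|>\delta\}\le\frac{\varepsilon}{G}.\tag{3b}$$

Condition (3a) concerns the global objective at the nodes' own estimates. Unlike [1], we measure agreement in probability. This matters, because the nodes that store the momentum are temporarily far from the rest.

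Let $0<\varepsilon\le G$ and $\Delta\ge\delta\varepsilon$. Put $a=\varepsilon/(C_0G)$, where $C_0\ge2$ is a sufficiently large absolute constant. Both theorems below use
$$\eta=\frac{\alpha\delta}{aG},\qquad\theta=\frac{\alpha}{ma^2},\qquad K=\Big\lceil\frac{\Delta}{\alpha aG\delta}\Big\rceil.\tag{4}$$
Whatever the value of $\alpha\le1$, this gives
$$N\le\frac{2C_0^3\,G^2\Delta}{\delta\varepsilon^3}.\tag{5}$$

**Theorem 1.** *Let Assumptions 1–2 hold on the complete network, and suppose that*
$$0<c\le\frac{a^2}{256}\min\Big\{\frac{\delta^2}{\sigma^2},\frac{\sigma^2}{d\delta^2}\Big\},\qquad m\ge\frac2{a^3}\log\frac m{c^2}.\tag{6}$$
*Then Algorithm 1, with the parameters (4) and $\alpha=c$, is $(\delta,\varepsilon)$-accurate.*

*Proof:* See Section IV.B.

Each node makes $O(G^2\Delta/(m\delta\varepsilon^3))$ calls in expectation. By Chernoff's bound, the total exceeds $2N$ with probability at most $e^{-N/3}$. For the largest admissible $c$, the number of rounds is $K=O(N\max\{\sigma^2/\delta^2,\ d\delta^2/\sigma^2\})$.

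The bound (5) is optimal even among centralized methods. Under Assumptions 1–2, every first-order method needs $\Omega(G^2\Delta/(\delta\varepsilon^3))$ calls in high dimension when $G^2\ge C\varepsilon\Delta/\delta$ [6]. For $L$-smooth $f$, the choice $\delta=\varepsilon/L$ recovers the order $\varepsilon^{-4}$ of [1].

On other networks, the nodes can build the same mechanism explicitly.

**Algorithm 2.** Run Algorithm 1 with two changes. Node $i$ also keeps $y_i(t+1)=(1-\alpha)y_i(t)+\alpha x_i(t)$, with $y_i(0)=0$. It queries its oracle at $y_i(t)$ plus a fresh $\mathcal N(0,(a^2\delta^2/d)I)$ vector.

**Theorem 2.** *Let Assumptions 1–2 hold, for any $m$ and any $W$ as in Section II.B. Use (4) with*
$$c=\min\Big\{1,\frac{(1-\omega)a^4\delta^2}{d\sigma_c^2}\Big\},\qquad\alpha=\frac{c^2\sigma_c^2}{m\delta^2}.$$
*Then the estimates $y_i(t)$ of Algorithm 2 are $(\delta,\varepsilon)$-accurate. This remains true for any independent zero-mean link noises with second moment at most $\sigma_c^2$.*

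*Proof:* See Section IV.C.

## IV. Convergence Analysis

We first analyze (1) under two hypotheses, which say that $\overline h(t)$ behaves like a gradient taken near $y(t)$. We then verify them for each algorithm. The constants $C$ in this analysis do not depend on $C_0$. Put
$$\beta=\frac\alpha\eta=\frac{aG}\delta,\qquad Z_t=\|z(t)\|_{L^2},\qquad w_t=\max\{1,(\alpha t)^{-1/2}\}.$$

For a $G$-Lipschitz function $F$ and $v>0$, let $F^v(x)=E[F(x+\sqrt v\,\xi)]$ with $\xi\sim\mathcal N(0,I)$. We use the standard facts that $\nabla F^v(x)=E[\nabla F(x+\sqrt v\,\xi)]$ and
$$\nabla F^v\text{ is }(G/\sqrt v)\text{-Lipschitz},\qquad|F^{v'}-F^v|\le G\,|\sqrt{dv'}-\sqrt{dv}|.\tag{7}$$

### A. Auxiliary Results

**Lemma 1** (Heavy-ball estimate). *Consider (1) with the parameters (4), where $\alpha\le a^2$ and $E\|c\,\overline n(t)\|^2\le\alpha\delta^2$. Suppose that the following hold for $1\le t<K$.*

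*(H1) There are numbers $\phi_1,\dots,\phi_K\ge0$ with $\phi_1\le\Delta+C\beta\delta^2$ and*
$$\phi_{t+1}-\phi_t\le\alpha E\langle\overline h(t),z(t)\rangle+\alpha\beta w_t\big(Z_t^2/4+C\delta^2\big).$$

*(H2) Let $u$ and $\Gamma$ be any measurable functions of $z(0),\dots,z(t)$ with $\|u\|\le1$ and $0\le\Gamma\le G$. If $\langle\nabla f(x),u\rangle\ge\Gamma$ for almost every $x$ within $\delta/4$ of $y(t)$, then $E[\Gamma]\le E\langle\overline h(t),u\rangle+CaG$.*

*Then $\frac1K\sum_{t<K}E\|\nabla f(y(t))\|_{3\delta/4}\le CaG$.*

*Proof:* See Appendix A.

For the next lemma, take the setting of Theorem 1. Put $r=\sigma\sqrt c$ and $B=\lceil c^{-1}\log(m/c^2)\rceil$. Conditions (4) and (6) give
$$c\le\frac{a^2}{256},\quad r\le\frac{a\delta}{16},\quad\frac{c\sqrt d}{r}\le\frac a{16\delta},\quad\theta\le c,\quad\theta B\le a,\quad(1-c)^B\le\frac{c^2}m.\tag{8}$$

Let $t_0=\max\{t-B,0\}$. Call node $i$ *rested* at time $t$ if it made no query in rounds $t_0,\dots,t-1$. By (2), a rested node has $e_i(t)=\zeta_i(t)+o_i(t)$, where for every node we define
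$$\zeta_i(t)=c\sum_{s=t_0}^{t-1}(1-c)^{t-1-s}n_i(s),\qquad o_i(t)=(1-c)^{t-t_0}e_i(t_0).$$
The vector $\zeta_i(t)$ is independent of all skipping decisions, and $\|\zeta_i(t)\|_{L^2}\le r$. Let $I_t$ be the set of rested nodes if there are at least two, and let $I_t=\emptyset$ otherwise. Put $\pi_t=1-|I_t|/m$.

**Lemma 2** (Rested nodes). *For each $t\ge1$ there is a $\sigma$-field $\mathcal G_t$, contained in the history before round $t$, that determines $I_t$ and $z(0),\dots,z(t)$. There are also $\mathcal G_t$-measurable $\mu$ and $v$ such that the following hold.*

*(a) Given $\mathcal G_t$, every $\zeta_i(t)$ with $i\in I_t$ has the same law $\mathcal N(\mu,vI)$. Moreover $E\|\mu\|\le r$, and if $I_t\neq\emptyset$ then*
$$\frac r{3w_t}\le\sqrt{dv}\le\frac r{\sqrt{2-c}},\qquad\frac{cG}{\sqrt v}\le\frac{\beta w_t}4 .$$

*(b) $\|\pi_t\|_{L^2}\le3a$, and $E|I_t\triangle I_{t+1}|\le4m\theta$.*

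*(c) The vector $q_t=\frac1m\sum_{i\in I_t}\nabla f_i^v(y(t)+\mu)$ satisfies $\|E[\overline h(t)|\mathcal G_t]-q_t\|_{L^2}\le4aG$.*

*(d) $Pr\{\|e_i(t)\|>\delta/4\}\le2a$ for every $i$.*

*Proof:* See Appendix A.

Part (a) is what gives stationarity of $f$ itself. The rested nodes query different points, but these points have essentially the same conditional law.

### B. Proof of Theorem 1

*Verification of (H1).* Define
$$\Phi_t=\frac1m\sum_if_i\big(y(t)+1_{\{i\in I_t\}}\zeta_i(t)\big),\qquad\phi_t=E[\Phi_t]-\inf f+Gr .$$
By the Lipschitz property, $\phi_t\ge0$. Since $y(1)=0$ and $Gr\le\beta\delta^2$, we have $\phi_1\le\Delta+2\beta\delta^2$.

Fix $t\ge1$, and write $y,z$ for $y(t),z(t)$. We make two replacements in $\Phi_{t+1}$.

First, we replace $I_{t+1}$ by $I_t$. These sets are independent of $\zeta_i(t+1)$, so by Lemma 2(b) the expectation changes by at most $4\theta Gr\le4cGr$.

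Second, we replace $\zeta_i(t+1)$ by $\zeta_i'=(1-c)\zeta_i(t)+c\,n_i(t)$. The difference is zero for $t<B$ and is $c(1-c)^Bn_i(t-B)$ otherwise. By (8), the expectation changes by at most $cGr$.

After these replacements, the summand of a node $i\notin I_t$ increases by at most $cG\|z\|$ from time $t$ to time $t+1$. For $i\in I_t$, the conditional law of $\zeta_i'$ is $\mathcal N((1-c)\mu,v'I)$, with $dv'=(1-c)^2dv+cr^2$. Lemma 2(a) gives $0\le dv'-dv\le cr^2$, and hence $\sqrt{dv'}-\sqrt{dv}\le\frac32cw_tr$. By (7), the conditional expected increase of this summand is
$$
\begin{aligned}
&f_i^{v'}\big(y+cz+(1-c)\mu\big)-f_i^v(y+\mu)\\
&\qquad\le c\langle\nabla f_i^v(y+\mu),z\rangle+\frac{c\beta w_t}8\|z\|^2+cG\|\mu\|+\frac32cw_tGr .
\end{aligned}
$$
Averaging over the nodes and using Lemma 2(b),(c), we get
$$
\begin{aligned}
\phi_{t+1}-\phi_t&\le cE\langle q_t,z\rangle+cG\,E[\pi_t\|z\|]+\frac{c\beta w_t}8Z_t^2+Ccw_tGr\\
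&\le cE\langle\overline h(t),z\rangle+7c\beta\delta Z_t+\frac{c\beta w_t}8Z_t^2+Cc\beta w_t\delta^2 .
\end{aligned}
$$
Since $7\delta Z_t\le Z_t^2/8+98\delta^2$, (H1) follows.

*Verification of (H2).* The pair $(u,\Gamma)$ is $\mathcal G_t$-measurable. Suppose $I_t\ne\emptyset$, and let $j$ be its smallest element. Lemma 2(a) gives $\nabla f^v(y+\mu)=E[\nabla f(y+\zeta_j(t))|\mathcal G_t]$. Also $\|q_t-\nabla f^v(y+\mu)\|\le G\pi_t$. Therefore
$$\langle q_t,u\rangle\ge\Gamma-G\pi_t-2G\,Pr\{\|\zeta_j(t)\|>\delta/4\,|\,\mathcal G_t\}.$$
If $I_t=\emptyset$, the same bound holds without the last term, because $q_t=0$ and $\pi_t=1$. The index $j$ depends only on the skipping decisions. Markov's inequality thus bounds the expectation of the last probability by $4r/\delta\le a/4$. Lemma 2(b),(c) now give $E[\Gamma]\le E\langle\overline h(t),u\rangle+8aG$.

*Conclusion.* We have $E\|c\,\overline n(t)\|^2\le cr^2\le c\delta^2$, so Lemma 1 applies. If $\|e_i(t)\|\le\delta/4$, then $\|\nabla f(x_i(t))\|_\delta\le\|\nabla f(y(t))\|_{3\delta/4}$. By Lemma 2(d), the left side of (3a) is at most $CaG$, and that of (3b) is at most $4a$. Taking $C_0$ large enough completes the proof. ■

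### C. Proof of Theorem 2

Here $y=\overline y$ and $\alpha\le a^4/d$. Put $v=a^2\delta^2/d$.

The matrix $(1-c)I+cW$ contracts disagreement by the factor $1-c(1-\omega)$. Unroll the update of the $x_i$. Split each $h_i$ into its conditional mean, which has norm at most $G$, and a martingale difference, which has second moment at most $G^2/\theta$. This gives
$$\Big(\frac1m\sum_iE\|x_i(t)-\overline x(t)\|^2\Big)^{1/2}\le\frac{\eta G}{c(1-\omega)}+\Big(\frac{\eta^2G^2/\theta+c^2\sigma_c^2}{c(1-\omega)}\Big)^{1/2}\le\frac{2a^2\delta}{\sqrt d}.\tag{9}$$
The last step uses $\eta G/c=c\sigma_c^2/(ma\delta)$ and $\eta^2G^2/\theta=c^2\sigma_c^2$. By convexity, the same bound holds for $y_i-y$.

The conditional mean of $\overline h(t)$ given the past is $\frac1m\sum_i\nabla f_i^v(y_i(t))$. By (7) and (9), it lies within $2aG$ of $\nabla f^v(y(t))$ in $L^2$. Since $Pr\{\sqrt v\|\xi\|>\delta/4\}\le4a$, (H2) holds.

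For (H1), take $\phi_t=E[f^v(y(t))]-\inf f$. Then $\phi_t\ge0$ and $\phi_1\le\Delta+\beta\delta^2$. Since $\alpha G/\sqrt v\le\beta/4$, (7) gives
$$\phi_{t+1}-\phi_t\le\alpha E\langle\overline h(t),z(t)\rangle+2\alpha\beta\delta Z_t+\alpha\beta Z_t^2/8,$$
which implies (H1).

Finally, $E\|c\,\overline n(t)\|^2\le c^2\sigma_c^2/m=\alpha\delta^2$, so Lemma 1 applies. By (9), the average over $i$ of $Pr\{\|y_i(t)-y(t)\|>\delta/4\}$ is at most $4a$. We conclude as in Theorem 1. ■

## V. Further Insights and Robustness

Suppose that outages fix the value of $\theta$, as in [1]. The nodes can then set $c=a^2m\theta$. The first condition in (6) becomes an *upper* bound on $\theta$, and the second depends on $\theta$ only logarithmically. Rare computation is therefore what the method needs in this regime.

The channel noise is also needed. The following observation adapts the construction used against deterministic methods in [19].

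**Proposition 1.** *Let $\sigma_c=0$, $d\ge2$, $G\ge3\varepsilon$ and $\Delta\ge6\delta\varepsilon$. For every network and every choice of $\eta,c,\theta,K$, there is an instance with exact gradients on which all estimates of Algorithm 1 satisfy $\|\nabla f(x_i(t))\|_\delta\ge2\varepsilon$.*

*Proof:* Put $\lambda=2\varepsilon$. Suppose every oracle answer equals $\lambda(-1,1,0,\dots,0)$. Then the estimates range over a finite set, on which $x^{(1)}+x^{(2)}=0$. Choose a $C^1$ function $P$ with $P(0)=0$, $0\le P'\le2\lambda$ and $|P|\le\lambda\delta$, such that $P'=2\lambda$ at all first coordinates of that set. Let every $f_i$ equal
$$\max\{\lambda(x^{(1)}+x^{(2)})-P(x^{(1)}),\,-\Delta\}.$$
By induction, the exact gradients are the supposed answers. The second partial derivative equals $\lambda$ on a neighborhood of the $\delta$-ball around each estimate. ■

The case $m=1$ is centralized SGD, so the noisy network solves a problem that its centralized counterpart cannot. The next result concerns the skipping and the network size.

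**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Consider the complete network with $d\ge2$, $G\ge C_1\varepsilon$ and $\Delta\ge C_1\delta\varepsilon$. Fix $\eta>0$, $c,\theta\in(0,1]$ and $K$. Suppose that Algorithm 1 is $(\delta,\varepsilon)$-accurate on every instance satisfying Assumptions 1–2, and that*
$$N\le\min\Big\{\sqrt d,\ \frac{mG\Delta}{C_1\delta\varepsilon^2}\Big\}.\tag{10}$$
*Then $\theta\le C_1\varepsilon/G$ and $m\ge(G/\varepsilon)^3/C_1$.*

*Proof:* See Appendix B.

For example, let $m\approx(G/\varepsilon)^p$ with $\varepsilon\to0$, and let $d$ be a sufficiently large polynomial in $1/\varepsilon$. If $1<p<3$, every tuning of Algorithm 1 costs at least a constant times $(G/\varepsilon)^{p-1}$ times the bound (5). If $p>3$, Theorem 1 attains (5), and any tuning that does so must skip almost every computation.

## VI. Conclusion and Future Work

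Random skipping and Gaussian channel noise together make consensus with SGD oracle-optimal for Lipschitz non-convex problems on large complete networks. The exponent in the required network size is sharp, and an explicit version of the mechanism works on every connected network. Three questions remain open. We do not know which incomplete graphs support the effect without modifying the algorithm. Theorem 3 does not exclude the optimal rate when $m=O(G/\varepsilon)$. Finally, we have not determined how few rounds suffice at the optimal oracle cost.

## APPENDIX

### A. Proofs of auxiliary results

**Proof of Lemma 1:** We first bound the momentum. Since $m\theta\le1$, conditional independence of the $h_i(t)$ gives
$$E\|\eta\overline h(t)\|^2\le\eta^2G^2\Big(1+\frac1{m\theta}\Big)\le2\alpha\delta^2.$$
Squaring (1), we obtain $Z_1^2\le3\alpha\delta^2$ and
$$\frac{\beta}{2(1-\alpha)}\big(Z_{t+1}^2-Z_t^2\big)\le-\alpha\beta Z_t^2-\alpha E\langle\overline h(t),z(t)\rangle+3\alpha\beta\delta^2.$$
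Let $V_t=\phi_t+\beta Z_t^2/(2(1-\alpha))$, so that $\beta Z_t^2\le2V_t$. Adding (H1) cancels the inner products and gives
$$V_{t+1}\le\Big(1+\frac\alpha2(w_t-1)\Big)V_t-\frac34\alpha\beta Z_t^2+C\alpha\beta w_t\delta^2 .$$
We have $\sum_{t\ge1}\alpha(w_t-1)\le\sum_{1\le t\le1/\alpha}\sqrt{\alpha/t}\le2$. Hence the product of the leading factors is at most $\exp(1)$. Also $\alpha K\ge1$ and $\Delta\le\alpha K\beta\delta^2$ by (4). Unrolling the recursion yields
$$\sum_{t<K}Z_t^2\le CK\delta^2,\qquad Z_K^2\le C\alpha K\delta^2.\tag{11}$$

Next, we cut the path of $y$ into short pieces at random positions. Let $U$ be uniform on $[0,1]$ and independent of everything else. Give time $t$ the label
$$\Big\lfloor U+\frac{4\alpha}\delta\sum_{s<t}\|z(s)\|\Big\rfloor .$$
Let $\hat y(t)$ be the value of $y$ at the first time with that label. Then $\|\hat y(t)-y(t)\|\le\delta/4$.

Write the least-norm element of $\partial_{\delta/2}f(\hat y(t))$ as $\Gamma_tu_t$, where $\Gamma_t$ is its norm and $u_t=0$ if $\Gamma_t=0$. Every element of this convex set has inner product at least $\Gamma_t$ with $u_t$. Thus (H2) applies to $(u_t,\Gamma_t)$ for each fixed $U$. Moreover, $\|\nabla f(y(t))\|_{3\delta/4}\le\Gamma_t$.

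Given the whole trajectory, $u_t\ne u_{t-1}$ has probability at most $4\alpha\|z(t-1)\|/\delta$. By (1),
$$\eta\overline h(t)=z(t)-z(t+1)-\alpha z(t)+c\,\overline n(t),$$
and $\overline n(t)$ has zero mean and is independent of $u_t$. Summation by parts and (11) give
$$\eta\sum_{t=1}^{K-1}E\langle\overline h(t),u_t\rangle\le Z_1+Z_K+\frac{8\alpha}\delta\sum_{t=2}^{K-1}Z_tZ_{t-1}+\alpha\sum_{t<K}Z_t\le C\alpha K\delta .$$
Divide by $\eta K$, note that $\alpha\delta/\eta=aG$, and apply (H2). The remaining term $t=0$ contributes at most $G/K\le aG$. ■

**Proof of Lemma 2:** Let $\mathcal G_t$ be generated by:

- all skipping decisions and oracle seeds before round $t$;
- all $n_j(s)$ with $s<t_0$;
- for $t_0\le s<t$, the vectors $n_j(s)$ with $j\notin I_t$, and the sum $\sum_{j\in I_t}n_j(s)$.

The nodes in $I_t$ make no query during these last rounds. By induction on $s$, (1) and (2) show that $\mathcal G_t$ determines $y(s)$, $z(s)$ and $e_j(s)$ for $j\notin I_t$ and $s\le t$. It also determines every $o_i(t)$.

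(a) If $I_t=\emptyset$, set $\mu=0$ and choose $v$ arbitrarily. Otherwise, condition on the skipping decisions. The deviations of i.i.d. Gaussian vectors from their average are independent of that average. So the stated conditional law holds with
$$\mu=\frac1{|I_t|}\sum_{j\in I_t}\zeta_j(t),\qquad dv=\Big(1-\frac1{|I_t|}\Big)\,r^2\,\frac{1-(1-c)^{2(t-t_0)}}{2-c}.$$
Clearly $E\|\mu\|\le r$. The bounds on $dv$ follow from $|I_t|\ge2$, $cB\ge1$ and $1-\exp(-2x)\ge\frac12\min\{1,x\}$. Then (8) gives $cG/\sqrt v\le3w_tGc\sqrt d/r\le\beta w_t/4$.

(b) The number of nodes that are not rested is binomial, with success probability at most $\theta B\le a$. The number $m\pi_t$ is at most twice as large. Hence $\|\pi_t\|_{L^2}\le2\sqrt{a^2+a/m}\le3a$.

A node changes its rested status between $t$ and $t+1$ only if it queries in round $t$ or round $t-B$. The size of $I_t\triangle I_{t+1}$ is at most twice the number of such changes, which gives the second bound.

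(c) By (2), $\|e_i(s)\|_{L^2}\le\eta G/(\theta c)+r\le2ma\delta/c$. We have $o_i(t)=0$ for $t\le B$. For $t>B$, we have $w_t=1$, and (8) gives $\|o_i(t)\|_{L^2}\le2ac\delta$.

For $i\in I_t$, the query point has a conditional Gaussian density. Assumption 2 therefore gives
$$E[h_i(t)|\mathcal G_t]=\nabla f_i^v\big(y(t)+\mu+o_i(t)\big).$$
For $i\notin I_t$, the conditional mean has norm at most $G$. By (7) and parts (a) and (b), the error in (c) is at most $3aG+\frac\beta{4c}\cdot2ac\delta\le4aG$.

(d) Node $i$ is rested except with probability $a$. By Markov's inequality, the probability in question is at most $a+4(r+2ac\delta)/\delta\le2a$. ■

### B. Proof of Theorem 3

Put
$$\lambda=10^4\varepsilon,\qquad\gamma=\frac\eta{m\theta},\qquad S=\eta K=\gamma N,\qquad H=\min\{K,1/c\}.$$
Let $\tau$ be an independent uniform time in $\{0,\dots,K-1\}$. In each instance below, all nodes have the same function and the same oracle. By symmetry, (3a) then holds for node $1$ alone.

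By linearity of the update, $x_i=p_i+\Xi_i$, where $p_i$ collects the gradient terms and $\Xi_i$ collects the noise terms. The law of $\Xi_i(t)$ is $\mathcal N(0,\Sigma_t^2I)$ for every instance, where
$$\Sigma_t^2=\frac{c^2\sigma^2}d\sum_{s<t}\Big[\frac1m+\Big(1-\frac1m\Big)(1-c)^{2s}\Big].$$
The summands are non-increasing, so $(t/K)\Sigma_K^2\le\Sigma_t^2\le\Sigma_K^2$ for $t\le K$.

*Step 1: $N\ge(G/\varepsilon)^2/C$.* Consider $f^\pm(x)=\max\{\pm\lambda x^{(1)},-\Delta\}$, each with an unbiased oracle taking values in $\{G\iota,-G\iota\}$. By (3a), the event $x_1^{(1)}(\tau)<0$ has probability at least $1-10^{-4}$ under $f^+$ and at most $10^{-4}$ under $f^-$. Each oracle call contributes at most $C\lambda^2/G^2$ to the relative entropy between the two runs. Pinsker's inequality proves the claim. Since $x_1(0)=0$, we also get $K\ge10^4$, and so $Pr\{\tau\ge K/2\}\ge0.49$.

*Step 2: the noise in each coordinate is small.* Take $f(x)=\lambda\|x-x^*\|$ with $\|x^*\|=\Delta/\lambda$, and use exact gradients. At distance more than $2\delta$ from $x^*$, we have $\|\nabla f\|_\delta\ge\lambda/2$. Also $E\|p_1(\tau)\|\le\lambda S$. Put $\rho=2\delta+100\lambda S$. By (3a) and Markov's inequality, $\|\Xi_1(\tau)-x^*\|\le\rho$ with probability at least $0.98$.

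The law of $\Xi_1(\tau)$ is symmetric, so the same holds with $-x^*$. It follows that $\|x^*\|\le\rho$, and that $\|\Xi_1(\tau)\|\le\rho$ with probability at least $0.96$. A standard Gaussian vector has squared norm at least $d/4$ with probability at least $1/2$. Considering $\tau\ge K/2$, we deduce $\Sigma_K^2d/8\le\rho^2$. Using $2\delta\le\Delta/(2\lambda)$ and $N\le\sqrt d$, we obtain
$$S\ge\frac\Delta{200\lambda^2},\qquad\Sigma_K\le\frac{600\lambda S}{\sqrt d}\le600\lambda\gamma.\tag{12}$$

*Step 3: computations are rare.* Let $M=\eta G/\theta=m\gamma G$. If $M\le2\delta$, then $N=mGS/M\ge mG\Delta/(400\lambda^2\delta)$, which contradicts (10) for large $C_1$. So $M>2\delta$.

Take $f=0$, with an oracle that returns $\pm G\iota$ with a fair sign. Suppose node $1$ queried in a round $s<t$ with $t-1-s\le1/(2c)$. By (2), flipping the sign of that answer moves $x_1(t)-x_2(t)$ by at least $M$. Hence at most one of the two signs gives $\|x_1(t)-x_2(t)\|\le\delta$. For $t\ge K/2$, there are at least $H/2$ such rounds $s$. Thus (3b) gives $\frac{0.49}2(1-\exp(-\theta H/2))\le2\varepsilon/G$, and so
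$$\theta H\le C\varepsilon/G.\tag{13}$$
Since $H\ge1$, this proves the first assertion.

*Step 4: a small network climbs uphill.* Suppose that $m<(G/\varepsilon)^3/C_1$. Fix a small absolute constant $b>0$, chosen before $C_1$, and put
$$Q=1+m\theta H,\qquad R=\gamma G\sqrt Q,\qquad\kappa=\frac bR,\qquad A=\frac{b^2G}{\sqrt Q}.$$
By (13), $Q\le C(G/\varepsilon)^2/C_1$. Together with Step 1, this makes $N/Q$ and $A/\lambda$ as large as we wish when $C_1$ is large. Take
$$f(x)=\lambda\,|x^{(1)}+x^{(2)}|+\frac A\kappa\big(1-\cos\kappa x^{(1)}\big),\qquad g(x)=\nabla f(x)\pm\frac{G\,\iota}{4\sqrt{2-\sin\kappa x^{(1)}}},$$
with a fair sign and a fixed choice of subgradient on the kink. Here $f(0)=\inf f$ and $\|g\|\le G$.

We first show that the nodes stay close to $\overline p$. We have $x_i-\overline p=\Xi_i+k_i-\overline k$, where $k_i(t)=-\eta\sum_{s<t}(1-c)^{t-1-s}h_i(s)$. Fix $l\in\{1,2\}$. Splitting into conditional means and martingale differences gives
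$$\|\overline k^{(l)}\|_{L^2}\le2A\eta H+\gamma G\sqrt{m\theta H}\le3R.$$
Since $\kappa M\le m$, subadditivity of $\min\{1,\cdot\}$ and (13) give
$$E\min\{1,\kappa|k_i^{(l)}|\}\le\theta\sum_{s<K}\min\{1,m(1-c)^s\}\le(2+\log m)\,\theta H\le b.$$
By (12), $\kappa\Sigma_K\le b$. Altogether, for all $i$ and $t<K$,
$$E\min\{1,\kappa|x_i^{(l)}(t)-\overline p^{(l)}(t)|\}\le5b.\tag{14}$$

Now put $\varphi_t=\kappa\overline p^{(1)}(t)$ and $\nu=b^2m\theta/Q$, so that $\nu\le b^2$. Given the past, $D=\varphi_{t+1}-\varphi_t$ is a sum of $m$ independent terms, each bounded by $\kappa\gamma G\le b$. Its conditional moments satisfy
$$|E_tD|\le2b\nu,\qquad E_tD^2=\frac\nu{16m}\sum_i\frac1{2-\sin\kappa x_i^{(1)}(t)}+O(b\nu),\qquad E_tD^4=O(b^2\nu).$$
By the Cauchy–Schwarz inequality, $E_t|D|^3=O(b\nu)$.

The function $(2-\sin\varphi)(\sin\varphi+\frac14)$ has mean zero over a period. It therefore equals $\psi''$ for a fixed smooth periodic function $\psi$. Taylor's formula and (14) give
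$$E[\psi(\varphi_{t+1})]-E[\psi(\varphi_t)]=\frac\nu{32}\Big(E[\sin\varphi_t]+\frac14+O(b)\Big).$$
We sum this identity over time and apply (14) again. Since $\psi$ is bounded and $\nu K=b^2N/Q$ is large, we obtain, for $K/2\le t<K$,
$$\frac1{mt}\sum_{s<t}\sum_iE\big[\sin\kappa x_i^{(1)}(s)\big]\le-\frac15 .$$

For such $t$, the variable $X_t=\overline p^{(1)}(t)+\overline p^{(2)}(t)$ therefore satisfies
$$E[X_t]\ge\eta t\Big(\frac A5-2\lambda\Big)\ge\frac{\eta tA}6,\qquad\|X_t\|_{L^2}\le\eta t(A+2\lambda)+\gamma G\sqrt{2m\theta t}\le2\eta tA.$$
By the Cauchy–Schwarz inequality, $Pr\{X_t>\eta tA/12\}\ge1/576$.

Finally, $\eta tA/12\ge SA/24>2/\kappa+2\delta$, by (12) and because $\kappa SA=b^3N/Q$ is large. By (14),
$$Pr\{x_1^{(1)}(t)+x_1^{(2)}(t)>2\delta\}\ge\frac1{576}-10b\ge10^{-3}.$$
On this event, the derivative of $f$ in the second coordinate equals $\lambda$ throughout the $\delta$-ball around $x_1(t)$, so $\|\nabla f(x_1(t))\|_\delta\ge\lambda$. The left side of (3a) is then at least $0.49\cdot10^{-3}\lambda>\varepsilon$, a contradiction. ■
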